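\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\im}{Im}

\title{Curved Manifolds, Deep Random Generators and Spectral Jumps:\\ The limiting Jacobian spectrum of the exact diffusion score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
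\maketitle

\begin{abstract}
The eigenvalues of the Jacobian of the score show which geometry a diffusion model resolves at each noise level. Ventura et al.\ computed them for linear manifolds and conjectured that curved manifolds go through the same geometric phases. We determine the limiting spectrum of the exact score when the data are generated by a network with Gaussian weights, of any fixed depth and proportional widths. The activations are arbitrary non-constant Lipschitz functions, and the latent variable is Gaussian with an arbitrary bounded variance profile. At almost every noise level the spectrum converges to a law given by finitely many scalar equations. We then decide the conjecture in two one-layer settings. For activations with slope bounded below and bounded second derivative, the Jacobian at time $t$ is within $O(\sqrt t)$ per eigenvalue of that of the tangent linear model, uniformly in the dimensions, so gaps at small times survive up to a small fraction of eigenvalues. For a rapidly oscillating activation the conjecture fails. At a first-order transition the spectrum jumps from nearly that of independent coordinates to nearly that of a consolidated manifold, and the manifold coverage phase is absent.
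\end{abstract}

\section{Introduction}
A gap in the spectrum of the Jacobian of the score reveals the dimension of the data manifold \citep{stanczuk}, and its eigenvectors form a basis adapted to the local geometry \citep{kadkhodaie}. \citet{ventura} followed this spectrum through the generative process and identified a \textbf{trivial phase}, a \textbf{manifold coverage phase} and a \textbf{manifold consolidation phase}, joined by smooth crossovers. They frame their study in the non-linear hidden manifold model, but their calculation requires a linear activation. The extension to curved manifolds is left as a conjecture.

On a linear manifold the Jacobian is an explicit function of a Wishart matrix. On a curved one it is the covariance matrix of a disordered Gibbs measure, which need not be log-concave. Known free energy formulas \citep{barbier,chenxia} give the trace of this matrix, but a trace cannot show a gap.

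This paper makes three contributions. I) We find the limiting spectrum for random hidden manifolds of any fixed depth, with Lipschitz activations and anisotropic Gaussian latent variables, at almost every time (Theorem~\ref{thm:main}). No convexity, weak-coupling or small-noise assumption is made. II) We prove the conjecture, in a quantitative form, for one layer with a smooth and uniformly increasing activation, at times below a curvature scale that does not depend on the dimension (Theorem~\ref{thm:tan}). III) We disprove it for the activation $\sin(kh)$ with large $k$ (Theorem~\ref{thm:jump}). All results concern the exact score and the bulk of its spectrum.

\section{The hidden manifold model}\label{sec:model}
We use the model of \citet{goldt} with $L\ge1$ layers:
\begin{equation}
y^0=z\sim\mathcal N(0,\Sigma),\qquad y^\ell=\phi_\ell(F_\ell\,y^{\ell-1})\in\R^{n_\ell},\qquad y=y^L .
\end{equation}
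The latent dimension is $m=n_0$ and the ambient dimension is $d=n_L$. Unless stated otherwise, we assume the following as $m\to\infty$.
\begin{itemize}
\item The matrices $F_\ell$ have independent $\mathcal N(0,1/n_{\ell-1})$ entries, and $n_\ell/n_{\ell-1}\to\kappa_\ell\in(0,\infty)$. We write $\alpha=\lim m/d$.
\item Each $\phi_\ell:\R\to\R$ is Lipschitz and non-constant, and acts coordinatewise.
\item $\Sigma$ is deterministic with bounded norm, and its spectral distribution converges to $\nu\ne\delta_0$. By rotation invariance we take $\Sigma$ diagonal.
\end{itemize}
Then $|y^\ell|^2/n_\ell\to\rho_\ell$, where $\rho_0=\int\gamma\,\nu(d\gamma)$ and $\rho_\ell=\E\phi_\ell(\sqrt{\rho_{\ell-1}}\,w)^2$ with $w\sim\mathcal N(0,1)$. The cases solved by \citet{ventura} have $L=1$, $\phi_1(h)=h$, and $\nu$ with one or two atoms.

\section{Background on generative diffusion}
Given the weights, let $p_t$ be the density of $x_t=y+\sqrt t\,\xi$, with $\xi$ standard Gaussian. The reverse process is driven by the score $\nabla\log p_t$ and has marginals $p_t$. We study the normalized Jacobian at a typical point of this process,
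\begin{equation}
J_t=t\,\nabla^2\log p_t(x_t)=sA_s-I,\qquad s=1/t,\qquad A_s=\Cov(y\mid x_t).
\end{equation}
Eigenvalues near $0$ mark tangent directions, and eigenvalues near $-1$ mark normal ones. If $y$ is Gaussian, each eigenvalue $\gamma$ of its covariance gives the eigenvalue $-t/(t+\gamma)$ of $J_t$. Two subspaces with variances $\sigma_1^2\gg\sigma_2^2$ therefore produce an intermediate gap, which is widest at $t\asymp\sigma_1\sigma_2$. These gaps define the coverage phase.

\section{Phenomenology of generative diffusion on curved manifolds}
We first describe the results informally. Precise statements follow in Section~\ref{sec:theory}.

\subsection{Each layer has its own diffusion time}
Observing the data at time $t$ acts on layer $\ell$ like a Gaussian observation at an effective time $1/r_\ell$. Generation in the ambient space thus drives a time-changed generation in each hidden layer, down to the latent space. The spectrum is determined by these effective times and by the $2\times2$ response matrices of single neurons. Curvature also gives each neuron a residual variance, which can spread the spike of the linear theory at $-1$ into a bulk.

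\subsection{Weak curvature: the gaps persist}
A typical $x_t$ lies at distance about $\sqrt{td}$ from its clean point, so one might expect a tangent approximation to require $t\ll1/d$. For one smooth, uniformly increasing activation, $t\ll1$ is enough. The gaps that the tangent model has at such times appear on the curved manifold too, apart from a small fraction of eigenvalues.

\subsection{Strong curvature: the coverage phase can be skipped}
The effective times solve a variational problem whose minimizer can jump. For a rapidly oscillating activation, $1/r_0$ jumps over the whole range of latent variances. Before the jump the spectrum shows almost no trace of the manifold. After it, the manifold is already consolidated. The internal density and the support are then resolved at the same instant, and the division of labor found in the linear theory does not take place.

\section{Theoretical analysis of the spectrum in non-linear diffusion models}\label{sec:theory}

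\subsection{Effective times}
For layer $\ell$, $V\in(0,\rho_{\ell-1}]$ and $s\ge0$, consider the scalar channel
\begin{equation}\label{eq:scalar}
\omega\sim\mathcal N(0,\rho_{\ell-1}-V),\qquad h=\omega+\sqrt V\,w,\qquad b=s\phi_\ell(h)+\sqrt s\,\xi ,
\end{equation}
where $w,\xi$ are standard Gaussian and $\omega,w,\xi$ are independent. With $\MI$ denoting mutual information, define
\[
\Lambda_\ell(\omega,b)=\log\E_w\,e^{\,b\phi_\ell(\omega+\sqrt Vw)-\frac s2\phi_\ell(\omega+\sqrt Vw)^2},\qquad
j_\ell(V,s)=\MI(h;b\mid\omega),\qquad q_\ell(V,s)=\E(\partial_\omega\Lambda_\ell)^2,
\]
and $j_\ell(0,s)=0$. Starting from $f_0(r)=\frac12\int\log(1+r\gamma)\,\nu(d\gamma)$, set
\begin{equation}\label{eq:var}
\kappa_\ell f_\ell(s)=\min_{0\le V\le\rho_{\ell-1}}\big\{\kappa_\ell\,j_\ell(V,s)+f^\sharp_{\ell-1}(V)\big\},\qquad
f^\sharp(V)=\sup_{r\ge0}\{f(r)-rV/2\}.
\end{equation}
Given $t$, put $r_L=1/t$. For $\ell=L,\dots,1$, let $V_\ell$ be the minimizer in \eqref{eq:var} at $s=r_\ell$, and put
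\begin{equation}
r_{\ell-1}=\kappa_\ell\,q_\ell(V_\ell,r_\ell).
\end{equation}
For all but countably many $t$, these minimizers are unique and positive (Lemma~\ref{lem:reg}). The local responses are the random variables
\[
D_\ell=\nabla^2_{(\omega,b)}\Lambda_\ell(\omega,b)\in\R^{2\times2}\quad(\ell\ge1),\qquad D_0=\frac{\gamma}{1+r_0\gamma},
\]
where $(\omega,b)$ follows \eqref{eq:scalar} with parameters $(V_\ell,r_\ell)$, and $\gamma\sim\nu$.

The recursion may reach $r_{\ell-1}=0$, for instance with an even activation at large noise. In that case we stop and discard the layers below $\ell$. Layer $\ell$ then plays the role of layer $0$, with the scalar response $\partial_b^2\Lambda_\ell(0,b)$.

\subsection{The limiting spectrum}
For $\im\tau>0$ and $\eta>0$, consider the following equations, for $\ell=1,\dots,L$:
\begin{equation}\label{eq:dyson}
\begin{gathered}
\begin{pmatrix}\psi_\ell&*\\ *&\chi_\ell\end{pmatrix}=\E\Big[D_\ell\big(I-\diag(a_\ell,\beta_\ell)D_\ell\big)^{-1}\Big],\qquad
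\chi_0=\E\frac{D_0}{1-\beta_0D_0},\\
a_\ell=\chi_{\ell-1}-V_\ell+\ii\eta,\qquad
\beta_{\ell-1}=r_{\ell-1}+\kappa_\ell\psi_\ell+\ii\eta,\qquad \beta_L=\tau+\ii\eta .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following holds for Lebesgue-almost every $t>0$. The empirical spectral distribution of $J_t$ converges weakly, in probability over the weights and $x_t$, to a deterministic law $\mu_t$. System \eqref{eq:dyson} has exactly one solution with all $\im a_\ell,\im\beta_\ell>0$, and $\mu_t$ is determined by
\[
\int\frac{t(1+\lambda)}{1-\tau\,t(1+\lambda)}\,\mu_t(d\lambda)=\lim_{\eta\downarrow0}\chi_L(\tau,\eta),\qquad\im\tau>0 .
\]
\end{theorem}

As a check, take $L=1$ and $\phi_1(h)=h$. Then $D_1^{-1}=\left(\begin{smallmatrix}-V_1&1\\1&s\end{smallmatrix}\right)$, and at $\eta=0$ the system becomes
\[
\chi_1=\frac{\chi_0}{1+(s-\tau)\chi_0},\qquad
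\chi_0=\int\gamma\Big(1+\frac{\kappa_1\gamma\,(s-\tau)}{1+(s-\tau)\chi_0}\Big)^{-1}\nu(d\gamma).
\]
This is the Marchenko--Pastur equation for $F_1\Sigma F_1^\top$, so the linear theory is recovered.

The proof, in Supp.~\ref{app:main}, has two main steps. First, we replace the neurons of a layer, one block at a time, by Gaussian observations of the layer below, and show that this changes the available information by only $o(m)$. It follows that the denoiser is approximated by a solution of Thouless--Anderson--Palmer (TAP) equations, whether or not an algorithm can find that solution. Second, we differentiate these approximate equations by regressing them on a short increment of the diffusion noise.

For one layer, let $R=\Var(\phi_1(h))-\Cov(h,\phi_1(h))^2/\Var(h)$, with all moments conditional on $(\omega,b)$. This is the residual variance of a neuron.

\begin{corollary}\label{cor:bulk}
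Let $L=1$. For almost every $t$, the distribution functions of $\mu_t$ and of $R/t-1$ differ by at most $\alpha$. If $\phi_1$ is not affine, then $R>0$ and hence $\mu_t(\{-1\})\le\alpha$.
\end{corollary}

By comparison, the atom at $-1$ has mass at least $1-\alpha$ on a linear manifold.

\subsection{Intermediate gaps under weak curvature}
The next result needs neither random weights nor a limit. We write $\|\cdot\|_1$ for the trace norm.

\begin{theorem}\label{thm:tan}
Let $y=\phi(Fz)$ with $z\sim\mathcal N(0,\Sigma)$, for any fixed matrices $F$ and $\Sigma$. Suppose that $\phi\in C^2$, $\phi'\ge c>0$ and $\phi''$ is bounded. Let $T=\diag(\phi'(Fz))F$ be the tangent map at the clean point, and let $J_t^{\rm tan}=-t\,(tI+T\Sigma T^\top)^{-1}$. Then for all $t>0$,
\[
\frac1d\,\E\big\|J_t-J_t^{\rm tan}\big\|_1\le\frac{9\,\|\phi''\|_\infty}{c^2}\,\sqrt t .
\]
\end{theorem}

The proof is in Supp.~\ref{app:tan}. By Lidskii's inequality, the same bound holds for the mean distance between the sorted eigenvalues. If $\phi'$ is also bounded above, the eigenvalues of $T\Sigma T^\top$ and $F\Sigma F^\top$ agree up to constant factors. Thus for Gaussian $F$, $\alpha<1$ and two variances $1=\sigma_1^2\gg\sigma_2^2$, the tangent model has an intermediate gap at $t\asymp\sigma_1\sigma_2$. On the curved manifold, the expected fraction of eigenvalues in the middle third of that gap is $O(\sqrt{\sigma_2})$ as $d\to\infty$.

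\subsection{A first-order geometric transition}
Let $\mu_t^{\rm iid}$ be the limiting spectrum for data with independent coordinates $\sin\Theta_i$, where $\Theta_i$ is uniform on $[0,2\pi]$. It involves neither $\alpha$ nor $\nu$. By Laplace's method, $\mu_t^{\rm iid}\to\delta_0$ as $t\to0$. Let $d_{\rm BL}$ denote the bounded Lipschitz distance.

\begin{theorem}\label{thm:jump}
Let $L=1$, $\alpha<1$ and $\phi_1(h)=\sin(kh)$, and let $\nu$ have compact support in $(0,\infty)$. For every $\varepsilon>0$ and all sufficiently large $k$, there is a time $t_c\asymp k^{-2\alpha/(1-\alpha)}$ such that
\begin{align*}
&r_0\le\varepsilon\quad\text{and}\quad d_{\rm BL}(\mu_t,\mu_t^{\rm iid})\le\varepsilon&&\text{for almost every }t>t_c,\\
&r_0\ge1/\varepsilon\quad\text{and}\quad d_{\rm BL}\big(\mu_t,\alpha\delta_0+(1-\alpha)\delta_{-1}\big)\le\varepsilon&&\text{for almost every }t<t_c .
\end{align*}
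\end{theorem}

The proof is in Supp.~\ref{app:jump}. Since $t_c$ is small, a fraction close to $1-\alpha$ of the eigenvalues jumps from near $0$ to near $-1$ at $t_c$. On both sides the spectrum is $\varepsilon$-close to a law that does not depend on the latent variances, however well separated they are.

\section{Related work \& Discussion}
The question and the linear case are due to \citet{ventura}. Speciation and collapse times on non-linear hidden manifolds were computed by \citet{george} and \citet{achilli}, who use the link between $p_t$ and generalized linear estimation. \citet{ghio} showed how first-order transitions of a denoising problem obstruct diffusion sampling. Small-noise descriptions of the score near a fixed curved manifold appear in \citet{zhang} and \citet{sakamoto}. Our results instead hold at fixed noise as the dimensions grow.

The mutual information of the model was established for one layer by \citet{barbier}, for one layer with correlated Gaussian input by \citet{maillard}, and for two layers by \citet{gabrie}. \citet{chenxia} treated any depth, with a bounded i.i.d.\ prior and smooth bounded activations. Formula \eqref{eq:var} is a version of these results. We reprove it under our assumptions with the Hamilton--Jacobi method of \citet{mourrat}, iterated over layers as by Chen and Xia.

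The TAP equations we use are the fixed-point equations of multi-layer message passing \citep{manoel}, whose state evolution was proved by \citet{gerbelot}. That analysis describes the true denoiser only where the algorithm is optimal. The block replacement in Supp.~\ref{app:tap} avoids this restriction; its Gaussian conditioning step is in the spirit of \citet{bolthausen}. Approximations of the covariance by an inverse TAP Hessian are known for the Sherrington--Kirkpatrick model at high temperature \citep{brennecke,davies,du}. Theorem~\ref{thm:main} obtains the corresponding spectral law for deep non-linear generators, on both sides of their phase transitions.

We do not control $o(d)$ outlying eigenvalues, nor the spectrum exactly at a transition. We also make no claim about trained networks. Whether a learned score can reproduce the jump of Theorem~\ref{thm:jump} is a natural next question.

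\appendix

\section{Derivation of the spectrum of $J_t$}\label{app:main}

\subsection{Conventions}
Information and posterior averages $\langle\cdot\rangle$ are conditional on the weights of the model under discussion. We write $\mmse(v\mid\cD)=\E|v-\E[v\mid\cD]|^2$, and $v\approx v'$ for $\E|v-v'|^2=o(m)$. The norms $\|F_\ell\|$ and $|y^\ell|/\sqrt m$ have bounded moments of all orders. We may therefore ignore the exponentially unlikely event that some $\|F_\ell\|$ exceeds a large constant. We use three standard facts.
\begin{itemize}
\item \emph{Nishimori identity.} A posterior sample has the same joint law with the observations as the true signal.
\item \emph{I--MMSE relation} \citep{guo}. If $O_\lambda=\lambda v+\sqrt\lambda\,\xi$ with fresh standard Gaussian $\xi$, then $\lambda\mapsto\MI(v;O_\lambda\mid\cD)$ is concave, with derivative $\frac12\mmse(v\mid\cD,O_\lambda)$.
\item \emph{Capacity bound.} If $T$ is $\cD$-measurable and $\xi$ is a standard Gaussian independent of $(z,e,\cD)$, then $\MI(z;T+e+\sigma\xi\mid\cD)\le\E|e|^2/(2\sigma^2)$.
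\end{itemize}
A \emph{nested observation} of $y^\ell$ at levels $s<s'$ is a pair $(sy^\ell+B_s,\ s'y^\ell+B_{s'})$, where $B$ is a Brownian motion independent of $z,F_1,\dots,F_\ell$.

In Supp.~\ref{app:scalar}--\ref{app:tap} we fix a layer $\ell$ and drop its index. We write $u=y^{\ell-1}$, $n=n_{\ell-1}$, $\rho=\rho_{\ell-1}$, $f=f_{\ell-1}$, $h=Fu$ and $y=\phi(h)$. The rows of $F$ are denoted $F_i$.

\subsection{The scalar channel}\label{app:scalar}
For $0<V'\le V$ and $0<s\le s'$ we couple two copies of \eqref{eq:scalar}. Let $\omega$, $\omega'-\omega$ and $h-\omega'$ be independent centered Gaussians with variances $\rho-V$, $V-V'$ and $V'$. Let $b=s\phi(h)+B_s$ and $b'=s'\phi(h)+B_{s'}$. Write $g=\partial_\omega\Lambda(\omega,b)$, and define $g'$ likewise with the primed parameters.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item[(a)] The derivatives of $\Lambda$ in $(\omega,b,V,s)$ grow at most polynomially in $(\omega,b)$, locally uniformly in $V,s>0$.
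\item[(b)] $\E[\omega g]=0$, $\E[hg]=Vq$ and $q\le s\,{\rm Lip}(\phi)^2$. Moreover $\partial_Vj=q/2$ and $\partial_sj=\frac12\E\Var(\phi(h)\mid\omega,b)$.
\item[(c)] $\E[g'\mid\omega,b]=g$. Hence $q(V',s')\ge q(V,s)$, and $j$ is concave in $V$. The inequality is strict if $s'>s$ and $q(V,s)>0$.
\item[(d)] $q>0$ for $V<\rho$, and $\partial_sj$ is strictly increasing in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The posterior of $h$ is $\mathcal N(\omega,V)$ reweighted by $e^{-(b-s\phi(h))^2/2s}\le1$. By Jensen's inequality the normalization is at least $e^{-C(1+\omega^2+b^2)}$. So $\langle e^{(h-\omega)^2/4V}\rangle\le Ce^{C(1+\omega^2+b^2)}$, which bounds every posterior moment by a polynomial. The derivatives of $\Lambda$ are combinations of cumulants of polynomials in $h-\omega$ and $\phi(h)$.

(b) Differentiating the Gaussian weight, or the integrand, gives
\begin{equation}\label{eq:g}
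g=V^{-1}\E[h-\omega\mid\omega,b]=\E[\phi'(h)B_s\mid\omega,b].
\end{equation}
This proves the first three claims. The conditional density $\pi(b\mid\omega)$ satisfies $\partial_V\pi=\frac12\partial_\omega^2\pi$, and the density of $\omega$ satisfies the same equation with the opposite sign. Differentiating the conditional entropy of $b$ and integrating by parts gives $\partial_Vj=\frac12\E(\partial_\omega\log\pi)^2=q/2$. The last claim is the I--MMSE relation.

(c) The pair $(\omega',b')$ is sufficient for $h$ given $(\omega,\omega',b,b')$, so the identity follows from \eqref{eq:g}. Suppose that $s'>s$ and $q(V',s')=q(V,s)$. Then $g'=g$ almost surely. Given $(\omega,\omega',b)$, the variable $b'$ has a positive density, so $g'$ does not depend on $b'$. Since $\E[g'\mid\omega']=0$, we get $g'=0$.

(d) If $q=0$ at some $0<V<\rho$, then $\partial_\omega\Lambda\equiv0$. If $\partial_sj$ takes the same value at $0<V'<V$, the two posterior means of $\phi(h)$ coincide, so $\partial_\omega\partial_b\Lambda\equiv0$ at $V'$. In both cases, at the relevant variance $v$, the Laplace transform $e^{\Lambda(\omega,b)-\Lambda(\omega,0)}$ does not depend on $\omega$. Then neither does the law of $\phi(\omega+\sqrt v\,w)$. Gaussian convolution is injective on bounded functions, so $\phi$ is constant, a contradiction.
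\end{proof}

We extend $q$ to $V=0$ by continuity.

\subsection{Mutual information and overlaps}
In \emph{model} $(p,\lambda)$ we observe $\lfloor pn\rfloor$ rows $F_i$ with outputs $b_i=s\phi(h_i)+\sqrt s\,\xi_i$, together with $\lambda u+\sqrt\lambda\,\xi$. Let $n\,\cI_n(p,\lambda)$ be the information that they carry about $u$. Put
\[
\cP_{p,\lambda}(V)=p\,j(V,s)+\lambda V/2+f^\sharp(V),\qquad 0\le V\le\rho .
\]

\begin{proposition}\label{prop:info}
We have $\cI_n(p,\lambda)\to\min\cP_{p,\lambda}$. In particular $\MI(y;sy+B_s)/n_\ell\to f_\ell(s)$. If $\lambda>0$ and $\tilde u$ is a posterior sample, then the distance from $\rho-u\cdot\tilde u/n$ to the convex hull of $\arg\min\cP_{p,\lambda}$ tends to $0$ in probability. The same holds, with the corresponding $j$, if each row also reveals $h_i$ in independent Gaussian noise.
\end{proposition}

\begin{proof}
We use induction on $\ell$, so that $\cI_n(0,\cdot)\to f$. For $\ell=1$ this is the Gaussian formula. The function $\cI_n$ has bounded slopes and is concave in $\lambda$. It is also concave in the number of rows, because the rows are exchangeable and conditionally independent given $u$. Let $\cI$ be a subsequential limit. It is Lipschitz, and $2\partial_\lambda\cI\in[0,\rho]$.

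\emph{Step 1: overlaps.} Rescale all observations to unit noise, and let $a=\sqrt\lambda>0$. They take the form $S_a(z)+\Xi$, where the last block is $au+\xi$. Put
\[
\Psi(a)=\log\E_{\tilde z}\exp\big(-\tfrac12|S_a(z)+\Xi-S_a(\tilde z)|^2\big),
\]
with $\tilde z$ drawn from the prior. Then $\E\Psi(a)=-n\,\cI_n(p,a^2)+{\rm const}$. Consider the gradient of $\Psi$ in the standard Gaussians that generate $z$, $\Xi$ and the weights. Its norm is at most the posterior average of the residual $|S_a(z)+\Xi-S_a(\tilde z)|$ times a polynomial in the weight norms and the normalized activation norms of $z$ and $\tilde z$. By the Nishimori identity its second moment is $O(n)$. The Gaussian Poincar\'e inequality gives $\Var\Psi(a)=O(n)$.

Let $v=\tilde u-u$ for a posterior sample $\tilde u$. Both $\xi$ and $\xi-av$ are standard Gaussian, so comparing their norms gives $2\,\xi\cdot v=a|v|^2+o(n)$ in probability. For fixed small $\epsilon$ we have $e^{\Psi(a+\epsilon)-\Psi(a)}=\langle e^H\rangle$, where
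\[
H=\tfrac12|\xi-av|^2-\tfrac12|\xi-(a+\epsilon)v|^2=-\tfrac12\epsilon(a+\epsilon)|v|^2+o(n).
\]
By Markov's inequality, $H\le\Psi(a+\epsilon)-\Psi(a)+\sqrt n$ with probability tending to one. Hence
\[
\tfrac12\epsilon(a+\epsilon)\,|v|^2/n\ \ge\ \cI(p,(a+\epsilon)^2)-\cI(p,a^2)-o(1).
\]
Let $\epsilon\to0$ from both sides. It follows that $|v|^2/2n=\rho-u\cdot\tilde u/n+o(1)$ lies asymptotically between the two one-sided derivatives $2\partial_\lambda^\pm\cI$.

\emph{Step 2: one more row.} Let $\cI$ be differentiable at $(p,\lambda)$, with $\lambda>0$, and put $V=2\partial_\lambda\cI$. A new row $F_*$, with $h=F_*\cdot u$, adds the information
\[
-\tfrac12-\E\log\Big\langle\exp\big(-\tfrac12(\sqrt s\,\phi(h)+\xi_*-\sqrt s\,\phi(F_*\cdot\tilde u))^2\big)\Big\rangle .
\]
By Step 1 and conditional expectation, the normalized Gram matrix of $\langle u\rangle$, $u$ and two posterior samples converges. Their projections on $F_*$ therefore converge in law to $\omega\sim\mathcal N(0,\rho-V)$ and three conditionally independent $\mathcal N(\omega,V)$ variables. Expanding a square shows that the bracket is $L^2$-close to its value with $F_*\cdot\tilde u$ integrated against $\mathcal N(F_*\cdot\langle u\rangle,V)$. Its logarithm is bounded in $L^2$ by Jensen's inequality. So the added information tends to $j(V,s)$. By concavity in the number of rows, $\partial_p\cI=j(2\partial_\lambda\cI,s)$ almost everywhere.

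\emph{Step 3: uniqueness.} The function $\bar\cI=\min\cP_{p,\lambda}$ is Lipschitz and concave. It solves the same equation almost everywhere by the envelope theorem, and $\bar\cI(0,\cdot)=f$ by concave duality. So $W=|\cI-\bar\cI|$ vanishes at $p=0$ and satisfies $\partial_pW=c\,\partial_\lambda W$. Here $c$ is the average of $q(\cdot,s)$ between $2\partial_\lambda\cI$ and $2\partial_\lambda\bar\cI$. By Lemma~\ref{lem:scalar}, $0\le c\le C$ and $c$ is nondecreasing in $\lambda$. For any $\lambda_*$, integration by parts gives
\[
\frac d{dp}\int_0^{\lambda_*-Cp}W\,d\lambda\ \le\ (c-C)W\big|_{\lambda_*-Cp}-cW\big|_0-\int W\,dc\ \le\ 0 .
\]
Hence $\cI=\bar\cI$. The one-sided derivatives $2\partial_\lambda^\pm\bar\cI$ are the extreme minimizers, so Step 1 gives the overlap statement.

An extra observation of $h_i$ makes the activation $\R^2$-valued. The argument, including the concavity and the slope bound for $j$, is unchanged.
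\end{proof}

Call $s>0$ \emph{regular} for layer $\ell$ if the concave function $f_\ell$ is differentiable at $s$. Only countably many levels are not regular.

\begin{lemma}\label{lem:reg}
Let $s$ be regular. Then $\cP_{\kappa,0}$ has a unique minimizer $V$, and $f_\ell'(s)=\partial_sj(V,s)$. Put $r=\kappa q(V,s)$.
\begin{enumerate}
\item[(a)] $V$ is the unique minimizer of $\cP_{p,\lambda}$ at every point of the segment from $(\kappa,0)$ to $(0,r)$.
\item[(b)] $V>0$. If $r>0$, then $r$ is regular for layer $\ell-1$ and $V=2f'(r)<\rho$. If $r=0$, then $V=\rho$.
\item[(c)] If $s'>s$ is also regular, then $V'\le V$ and $r'\ge r$. If $r>0$, then $r'>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The one-sided derivatives of $f_\ell$ are the extreme values of $\partial_sj$ over the minimizers. Lemma~\ref{lem:scalar}(d) then gives uniqueness. The same strict monotonicity gives $V'\le V$, by comparing the two minimization problems. The rest of (c) follows from Lemma~\ref{lem:scalar}(c).

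On the segment,
\[
\cP_{p,\lambda}(v)=\cP_{\kappa,0}(v)-(\kappa-p)\,[\,j(v,s)-q(V,s)\,v/2\,].
\]
By concavity the bracket is maximal at $v=V$, which proves (a).

At the endpoint $(0,r)$, uniqueness shows that $f$ is differentiable at $r>0$ with $2f'(r)=V$. The best linear estimator gives $V\le\rho/(1+r\rho)<\rho$. The case $r=0$ follows from Lemma~\ref{lem:scalar}(d). Finally, $f$ is strictly increasing by induction, so $V>0$. This gives $f_\ell'>0$ and continues the induction.
\end{proof}

\subsection{Replacing a layer by a Gaussian observation}\label{app:tap}
Let $(b,b')$ be a nested observation of $y$ at regular levels $s<s'$. Let $(V,r)$ and $(V',r')$ be given by Lemma~\ref{lem:reg}. Scalar functions act coordinatewise.

If $r=0$, then $V=\rho$, and the estimator $\partial_b\Lambda(0,b)$ has asymptotic error $2\partial_sj(\rho,s)=2f_\ell'(s)$ per coordinate. This is the optimal error, so by Pythagoras' theorem
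\begin{equation}\label{eq:para}
\E[y\mid b]\approx\partial_b\Lambda(0,b).
\end{equation}
The main case is $r>0$.

\begin{proposition}\label{prop:tap}
Let $r>0$. On an extended probability space there are vectors $\omega,\omega'$ and a nested observation $(c,c')$ of $u$ at levels $r<r'$ with the following properties.
\begin{enumerate}
\item[(a)] Let $g=\partial_\omega\Lambda(\omega,b)$, and let $\hat u$ be the posterior mean of $u$ given only $c$ and the lower weights. Then
\[
\E[y\mid b]\approx\partial_b\Lambda(\omega,b),\qquad \omega\approx F\hat u-Vg,\qquad c\approx F^\top g+r\hat u .
\]
The same holds for the primed variables.
\item[(b)] Empirical averages of continuous, polynomially bounded functions of $(\omega_i,\omega_i',h_i,b_i,b_i')$ converge in $L^1$ to their expectations in the coupled scalar channel.
\item[(c)] $(\omega,c)$ is a function of $z$, the weights, $b$ and independent auxiliary randomness.
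\end{enumerate}
\end{proposition}

\begin{proof}
Split the rows into $N$ blocks of equal size, up to rounding, and fix $\theta\in(0,1)$. We will construct standard Gaussian vectors $\zeta_k,\zeta_k'\in\R^n$ for $0\le k\le N$, and set
\[
\Delta_k=\tfrac r{N+1}\,u+\sqrt{\tfrac r{N+1}}\,\zeta_k,\quad
\Delta_k'=\tfrac{r'-r}{N+1}\,u+\sqrt{\tfrac{r'-r}{N+1}}\,\zeta_k',\quad
c=\sum_k\Delta_k,\quad c'=c+\sum_k\Delta_k' .
\]
The construction maintains the following invariant.
\begin{quote}
The vectors $\zeta_0,\zeta_0',\dots,\zeta_k,\zeta_k'$ are i.i.d.\ standard Gaussian. They are jointly independent of $z$, the lower weights, and the rows and noises of the blocks after $k$.
\end{quote}
At $k=N$ this makes $(c,c')$ a nested observation. We take $\zeta_0,\zeta_0'$ fresh.

\emph{Step 1: construction.} Let $S$ be block $k\ge1$. Let $\cD_k$ consist of the lower weights, the pairs $(F_i,b_i)$ of the later blocks, and $\Delta_0,\dots,\Delta_{k-1}$. Let $\cD_k'$ also contain the corresponding primed observations. Put
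\[
\hat u_k=\E[u\mid\cD_k],\qquad\hat u_k'=\E[u\mid\cD_k'],\qquad\omega_S=F_S\hat u_k,\qquad\omega_S'=F_S\hat u_k' .
\]
This defines $g_S$ and $g_S'$. By the invariant, the rows and noises of $S$ are independent of $\mathcal H=\sigma(z,\cD_k')$.

Let $\Pi$ project onto ${\rm span}(u,\hat u_k)$, and let $\Pi'$ project onto ${\rm span}(u,\hat u_k,\hat u_k')$. Let $g^\perp$ be the component of $g_S'$ orthogonal to $g_S$. With fresh copies $F^\circ,F^{\circ\circ}$ of $F_S$, define
\[
\xi_k=\sqrt n\,\big(F_S(I-\Pi)+F^\circ\Pi\big)^\top\frac{g_S}{|g_S|},\qquad
\xi_k'=\sqrt n\,\big(F_S(I-\Pi')+F^{\circ\circ}\Pi'\big)^\top\frac{g^\perp}{|g^\perp|}.
\]
If a denominator vanishes, use any unit vectors that keep the two directions orthogonal.

Given $\mathcal H$, the vector $g_S$ depends only on $F_S\Pi$ and the noises. So $\xi_k$ is standard Gaussian given $\mathcal H$. Next condition on $\mathcal H$, $F_S\Pi'$, the noises, $F^\circ$ and $(I-\Pi')F_S^\top g_S/|g_S|$. This fixes $\xi_k$. It leaves $\xi_k'$ standard Gaussian, because $g^\perp\perp g_S$. With fresh standard Gaussians $\xi_k^\circ,\xi_k^{\circ\circ}$, set
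\[
\zeta_k=\sqrt{1-\theta}\,\xi_k+\sqrt\theta\,\xi_k^\circ,\qquad \zeta_k'=\sqrt{1-\theta}\,\xi_k'+\sqrt\theta\,\xi_k^{\circ\circ}.
\]
The invariant is preserved. No primed variable enters the unprimed construction, which proves (c).

\emph{Step 2: estimates in one block.} By the invariant, $\cD_k$ is exactly model $(\kappa(1-k/N),\,kr/(N+1))$, up to $o(n)$ rows. This point is within $O(1/N)$ of the segment in Lemma~\ref{lem:reg}(a). Minimizers are upper semicontinuous, so as $N\to\infty$ they converge to $V$ uniformly in $k$. The same holds for $\cD_k'$ and $V'$.

Apply Proposition~\ref{prop:info} and take conditional expectations, using $\cD_k\subset\cD_k'$. Let $N\to\infty$ slowly enough with $n$, and with $N^{10}\le n$. Then for each $k$, outside an event of probability $N^{-10}$, we have $|u|^2=(\rho+o(1))n$ and
\[
u\cdot\hat u_k,\ \ |\hat u_k|^2,\ \ \hat u_k\cdot\hat u_k'=(\rho-V+o(1))\,n,\qquad u\cdot\hat u_k',\ \ |\hat u_k'|^2=(\rho-V'+o(1))\,n .
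\]
All errors in this step are uniform in $k$. They do not depend on $\theta$, since the joint law of $\mathcal H$ and block $k$ does not.

Given $\mathcal H$, the rows of $S$ are i.i.d., and $(\omega_i,\omega_i',h_i)$ is Gaussian with nearly the covariance of the coupled scalar channel. This proves (b). By Chebyshev's inequality and Lemma~\ref{lem:scalar}(c), outside an event of probability $O(N^{-8})$,
\begin{equation}\label{eq:norms}
\frac{|g_S|^2}n,\ \ \frac{g_S\cdot g_S'}n=(1+o(1))\frac rN,\qquad\frac{|g^\perp|^2}n=(1+o(1))\frac{r'-r}N .
\end{equation}

The vector $n\,\E[F_ig_i\mid\mathcal H]$ lies in ${\rm span}(u,\hat u_k)$. Its normalized inner products with $u$ and $\hat u_k$ tend to $\E[hg]=Vq$ and $\E[\omega g]=0$. Since $0<V<\rho$, the limiting Gram matrix is invertible, and this vector is $q(u-\hat u_k)+o(\sqrt n)$. The primed case is identical. The fluctuations of $\Pi'F_S^\top g_S$ and $\Pi'F_S^\top g_S'$ have $L^2$ norm $O(1)$, because $\Pi'$ has rank at most three. So do the terms $\Pi F^{\circ\top}g_S$ and $\Pi'F^{\circ\circ\top}g^\perp$. Therefore, in $L^2$ norm,
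\begin{align}
F_S^\top g_S+\frac rN\hat u_k&=\frac rN\,u+\frac{|g_S|}{\sqrt n}\,\xi_k+o(\sqrt n/N),\label{eq:block}\\
F_S^\top g^\perp+\frac{r'\hat u_k'-r\hat u_k}N&=\frac{r'-r}N\,u+\frac{|g^\perp|}{\sqrt n}\,\xi_k'+o(\sqrt n/N).\label{eq:block2}
\end{align}

\emph{Step 3: the new observations add little information.} Let $\cD$ consist of $b$ and all weights up to layer $\ell$, and let $\cE=\sigma(\cD,\Delta_0,\dots,\Delta_N)$. The left side of \eqref{eq:block} and $|g_S|$ are known from $\cD$ and $\Delta_{<k}$. Define $T_k$ as that left side multiplied by
\[
\sqrt{\frac{(1-\theta)\,r\,n}{(N+1)\,|g_S|^2}}=1+O(\theta)+o(1)
\]
when $|g_S|$ satisfies \eqref{eq:norms}, and as $0$ otherwise. Then
\[
\Delta_k=T_k+e_k+\sqrt{\tfrac{\theta r}{N+1}}\,\xi_k^\circ,\qquad\E|e_k|^2\le(C\theta^2+o(1))\,n/N^2 .
\]
The capacity bound and the chain rule give
\[
\MI(z;\cE\mid\cD)\le Cn\,\big(N^{-1}+\theta+o(1)/\theta\big).
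\]
We let $\theta\to0$ slowly, so that this is $o(n)$. Using \eqref{eq:block2} as well, the pairs $(\Delta_k,\Delta_k')$ add only $o(n)$ information to $(\cD,b')$. The remaining steps therefore apply equally to the primed variables.

\emph{Step 4: identifying the posterior means.} Let $v$ be $u$, $h$ or $y$, and let $O_\lambda$ be a fresh observation of $v$. Then
\[
\tfrac\lambda2\mmse(v\mid\cE)\ \ge\ \MI(v;O_\lambda\mid\cE)\ \ge\ \MI(v;O_\lambda\mid\cD)-\MI(z;\cE\mid\cD).
\]
In all three cases Proposition~\ref{prop:info} gives the limit of $\MI(v;O_\lambda\mid\cD)/n$. Let $n\to\infty$ and then $\lambda\to0$, and use the envelope theorem at the unique minimizer $V$. Per coordinate, the errors given $\cE$ are asymptotically at least
\[
V\ \text{ for }u,\qquad\E\Var(h\mid\omega,b)\ \text{ for }h,\qquad\E\Var(\phi(h)\mid\omega,b)\ \text{ for }y,
\]
where the variances refer to the scalar channel.

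These bounds are attained by $\cE$-measurable estimators. For $u$ they are attained by each $\hat u_k$ (Step 2) and by $\hat u$ (since $2f'(r)=V$). For $h$ they are attained by $\omega+Vg$, by (b). For $y$ they are attained by $\partial_b\Lambda(\omega,b)$ and by $\E[y\mid\cD]$. By Pythagoras' theorem, each estimator is $\approx$ the corresponding conditional mean given $\cE$. Since $\E[h\mid\cE]=F\,\E[u\mid\cE]$, this proves the first two relations in (a). It also gives $\hat u_k\approx\hat u$ uniformly in $k$.

Finally, summing \eqref{eq:block} over the blocks gives $F^\top g+r\hat u-c\approx\sum_k\epsilon_k\xi_k$, where $\epsilon_k=|g_S|/\sqrt n-\sqrt{r/(N+1)}$. By \eqref{eq:norms}, $\sum_k\epsilon_k^2\to0$ in $L^2$. The matrix with columns $\xi_k$ has i.i.d.\ Gaussian entries, so its norm is $O(\sqrt n)$. This proves the third relation.
\end{proof}

\subsection{Regularity in time}
From now on $y=y^L$. Let $X_s=sy+B_s$, which has the law of $sx_{1/s}$, and let $\mathcal F_s$ be the filtration generated by $X$ and the weights. Then $A_s=\Cov(y\mid\mathcal F_s)$ is the Jacobian of the map $X_s\mapsto\E[y\mid\mathcal F_s]$. We use the standard stochastic localization identity \citep{eldan}
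\begin{equation}\label{eq:sl}
A_s-\E[A_{s'}\mid\mathcal F_s]=\int_s^{s'}\E[A_\sigma^2\mid\mathcal F_s]\,d\sigma\succeq0 .
\end{equation}

\begin{lemma}\label{lem:time}
Let $\Omega(s,\delta)=\frac1d\E\|A_{s+\delta}-A_s\|_1$. On any bounded interval, $\int\Omega(s,\delta)\,ds\le C\delta^{1/4}$, uniformly in $m$.
\end{lemma}

\begin{proof}
The map $A\mapsto K^2(K+A)^{-1}$ is operator convex and decreasing. So $Q_s=K^2(K+A_s)^{-1}$ is a matrix submartingale, with $0\preceq Q_s\preceq KI$. Hence
\[
\E\|Q_{s+\delta}-Q_s\|_F^2\le\E\tr Q_{s+\delta}^2-\E\tr Q_s^2,
\]
and the right side integrates to at most $\delta K^2d$. Moreover $0\preceq A_s-(KI-Q_s)\preceq A_s^2/K$, and $\int_0^\infty\E\tr A_s^2\,ds\le\E|y|^2$ by \eqref{eq:sl}. Thus $\int\Omega\,ds\le C(K\sqrt\delta+1/K)$. Take $K=\delta^{-1/4}$.
\end{proof}

\subsection{Differentiating the TAP equations}
The functions $r_\ell$ and $V_\ell$ are monotone in $s$. Almost every $s$ therefore has the following properties: $s$ and all $s+2^{-l}$ are regular, these functions are differentiable at $s$, and $s$ is not an endpoint of an interval on which some $r_\ell$ vanishes. Fix such an $s$ and a small $\delta=2^{-l}$. Between $s$ and $s'=s+\delta$, all parameters change by $O(\delta)$. Constants below may depend on $s$.

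Apply Proposition~\ref{prop:tap} to $(b^L,b'^L)=(X_s,X_{s'})$. Call its output $(b^{L-1},b'^{L-1})$, apply it again, and continue down to layer $0$. There the posterior mean is $\hat y^0=\Sigma(I+r_0\Sigma)^{-1}b^0$. If some $r_{\ell-1}$ vanishes, stop at layer $\ell$ and use \eqref{eq:para} instead. With $(g^\ell,\hat y^\ell)=\nabla\Lambda_\ell(\omega^\ell,b^\ell)$ we obtain
\[
\omega^\ell\approx F_\ell\hat y^{\ell-1}-V_\ell g^\ell,\qquad b^{\ell-1}\approx F_\ell^\top g^\ell+r_{\ell-1}\hat y^{\ell-1},\qquad\hat y^L\approx\E[y\mid\mathcal F_s].
\]
Stack $v=(b^0,\omega^1,b^1,\dots,\omega^L,b^L)$ and $w=(\hat y^0,g^1,\hat y^1,\dots,g^L,\hat y^L)$. Let $e$ embed $\R^d$ as the last slot. The equations read
\[
v\approx Mw+eX_s ,
\]
where $M$ is symmetric. It has the blocks $F_\ell$ and $F_\ell^\top$ between the slots $\omega^\ell$ and $b^{\ell-1}$. Its diagonal is $-V_\ell$ on $\omega^\ell$, $r_\ell$ on $b^\ell$ for $\ell<L$, and $0$ on $b^L$.

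Let $D=\partial w/\partial v$. It is real, symmetric and block diagonal, with one block per neuron. The empirical law of the blocks in layer $\ell$ converges, with all moments, to the law of $D_\ell$.

Let $\Delta$ denote primed minus unprimed variables. In the coupled scalar channel, the increments of $\omega$ and $b$ are $O(\sqrt\delta)$ in every $L^p$. Taylor's formula, Lemma~\ref{lem:scalar}(a) and Proposition~\ref{prop:tap}(b) give
\begin{equation}\label{eq:lin}
\Delta w=O(\sqrt\delta),\qquad\Delta w=D\,\Delta v+O(\delta),\qquad\Delta v=M\,\Delta w+e\,\Delta B+O(\delta).
\end{equation}
Here $O(\epsilon)$ denotes a vector or matrix whose expected squared Euclidean norm is at most $(C\epsilon^2+o(1))m$.

Let $\mathcal B$ be generated by $z$, the weights, $B$ up to $s$, and all unprimed variables. By Proposition~\ref{prop:tap}(c), $\Delta B$ is independent of $\mathcal B$. For any random vector $Y$, Bessel's inequality gives
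\[
\E\big\|\E[Y\Delta B^\top\mid\mathcal B]\big\|_F^2\le\delta\,\E|Y|^2 .
\]
Define $\mathcal V=\delta^{-1}\E[\Delta v\,\Delta B^\top\mid\mathcal B]$, and define $\mathcal W$ in the same way from $\Delta w$. Then \eqref{eq:lin} yields
\begin{equation}\label{eq:resp}
\mathcal W=O(1),\qquad E_1:=\mathcal W-D\mathcal V=O(\sqrt\delta),\qquad E_2:=\mathcal V-M\mathcal W-e=O(\sqrt\delta).
\end{equation}
Gaussian integration by parts in $\Delta B$ shows that $e^\top\mathcal W$ equals $\E[A_{s'}\mid\mathcal B]$ up to $o(\sqrt m)$ in Frobenius norm.

We now solve \eqref{eq:resp} without assuming that the system is invertible. For diagonal $Z$ with $\im Z\succeq\eta I$, define
\[
\cG(Z)=D\,\big(I-(M+Z)D\big)^{-1}.
\]
Suppose that $\mathsf v=(M+Z)\mathsf w+\mathsf f$ and $\mathsf w=D\mathsf v$. Then $\mathsf w^*\mathsf v$ is real, so
\begin{equation}\label{eq:ward}
\im(\mathsf f^*\mathsf w)=\mathsf w^*(\im Z)\mathsf w .
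\end{equation}
Hence the inverse exists, $\|\cG\|\le1/\eta$ and $\im\cG\succeq0$. Also $\cG^\top=\cG$.

Put $\cG_\eta=\cG(\ii\eta I)$ and $\hat A_\eta=e^\top\cG_\eta e$, with $\sqrt\delta\le\eta\le1$. By \eqref{eq:resp},
\[
\mathcal W-E_1=\cG_\eta\big(e-\ii\eta\mathcal W+E_2+(M+\ii\eta)E_1\big).
\]
So $\cG_\eta e=\mathcal W+\ii\eta\,\cG_\eta\mathcal W+O(\sqrt\delta/\eta)$. In particular $\cG_\eta e=O(1)$, with a constant independent of $\eta$. Multiply by $e^\top$ and use symmetry:
\[
\hat A_\eta-e^\top\mathcal W=\ii\eta\,(\cG_\eta e)^\top\mathcal W+O(\sqrt\delta/\eta).
\]
The trace norm of a product is at most the product of the Frobenius norms. Therefore
\begin{align}
\tfrac1d\,\E\|\hat A_\eta-e^\top\mathcal W\|_1&\le C(\eta+\sqrt\delta/\eta)+o(1),\label{eq:key0}\\
\tfrac1d\,\E\|\hat A_\eta-A_s\|_1&\le C(\eta+\sqrt\delta/\eta)+\Omega(s,\delta)+o(1).\label{eq:key}
\end{align}

\subsection{The Dyson equation}
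Let $\Gamma_\tau(A)=\frac1d\tr A(I-\tau A)^{-1}$.

\begin{lemma}\label{lem:dyson}
System \eqref{eq:dyson} has a unique solution with all $\im a_\ell,\im\beta_\ell>0$, and $\Gamma_\tau(\hat A_\eta)\to\chi_L(\tau,\eta)$ in probability.
\end{lemma}

\begin{proof}
Identity \eqref{eq:ward}, applied to a single block, shows that $\psi_\ell$ and $\chi_\ell$ have nonnegative imaginary parts. It also bounds them by the inverse of the smallest imaginary part of $a_\ell,\beta_\ell$. So for any large $C$, system \eqref{eq:dyson} maps the domain $\{\im>\eta/2,\ |\cdot|<C\}^{2L+1}$ holomorphically into a compact subset of itself. Such a map has a unique fixed point \citep{earle}; this use of the theorem follows \citet{helton}. By compactness and uniqueness, the solution depends continuously on the laws of the $D_\ell$.

Let $Z=\ii\eta I+\tau ee^\top$ and $\cG=\cG(Z)$. Then $e^\top\cG e=\hat A_\eta(I-\tau\hat A_\eta)^{-1}$.

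First let $D$ be deterministic, with blocks in a fixed finite set and convergent frequencies. Since $d\cG=\cG\,(dM)\,\cG$, the normalized trace of $\cG$ on each slot is $O(1/m)$-Lipschitz in the standardized weights. It therefore deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2m^2}$. Call these means $\psi_\ell$ on the slot $\omega^\ell$ and $\chi_\ell$ on the slot $b^\ell$. Define $a_\ell,\beta_\ell$ from them by the second line of \eqref{eq:dyson}.

For a random entry $M_{ik}$, Gaussian integration by parts gives
\[
\E[M_{ik}\cG_{kj}]=\Var(M_{ik})\,\E[\cG_{kk}\cG_{ij}+\cG_{ki}\cG_{kj}].
\]
After summing over $k$, the second term is $O(1/m)$. Insert this in $\cG=D+D(M+Z)\cG$. The diagonal block of neuron $i$ in layer $\ell$ then satisfies
\[
\E\cG_{[i]}=D_{[i]}+D_{[i]}\diag(a_\ell,\beta_\ell)\,\E\cG_{[i]}+o(1),
\]
with the scalar analogue in layer $0$. Solve for $\E\cG_{[i]}$ and average over $i$. Every limit point solves \eqref{eq:dyson} for the limiting block laws, so the traces converge.

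The true $D$ depends on the weights. However, there are only $e^{O(m)}$ matrices with blocks in a fixed finite set, so the concentration above holds for all of them at once. Moreover,
\begin{equation}\label{eq:pert}
\cG-\tilde\cG=\big(I+\cG(M+Z)\big)\,(D-\tilde D)\,\big(I+(M+Z)\tilde\cG\big),
\end{equation}
where $\tilde\cG$ is built from $\tilde D$. So $\|\cG-\tilde\cG\|_1\le C\|D-\tilde D\|_1$. Round the blocks of $D$ to a large finite set, and then refine the rounding. This proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For real symmetric $A$, and for $A=\hat A_\eta$ by \eqref{eq:ward}, we have $\|A(I-\tau A)^{-1}\|\le1/\im\tau$. On such matrices $\Gamma_\tau$ is bounded, and it is $C_\tau/d$-Lipschitz in trace norm by the resolvent identity.

Apply \eqref{eq:key0} and Lemma~\ref{lem:dyson} with two values $\eta,\eta'$, and let $\delta\to0$. This gives $|\chi_L(\tau,\eta)-\chi_L(\tau,\eta')|\le C(\eta+\eta')$. So $\chi(s,\tau)=\lim_{\eta\downarrow0}\chi_L$ exists. Taking $\eta=\delta^{1/4}$ in \eqref{eq:key}, we get for almost every $s$ and all small $\delta=2^{-l}$
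\[
\E|\Gamma_\tau(A_s)-\chi(s,\tau)|\le C_{s,\tau}\,\delta^{1/4}+C_\tau\,\Omega(s,\delta)+o(1).
\]
The left side is bounded. Integrate over $s$, and use Lemma~\ref{lem:time} and dominated convergence as $m\to\infty$ and then $\delta\to0$. We find that $\Gamma_\tau(A_s)\to\chi(s,\tau)$ locally in $L^1(ds\otimes d\mathbb P)$. The spectral distributions are tight, because $\E\tr A_s\le d/s$. They therefore converge, locally in $ds\otimes d\mathbb P$-measure, to the law with transform $\chi(s,\cdot)$.

It remains to obtain convergence at fixed $s$. For rational $K>0$, the process $\varphi_m(s)=\frac1d\tr(K+A_s)^{-1}$ is a bounded submartingale. It converges in measure to a deterministic function $\varphi$, which we may take nondecreasing. For small $\epsilon$,
\[
\varphi_m(s)\le\E\Big[\frac1\epsilon\int_s^{s+\epsilon}\varphi_m\,\Big|\,\mathcal F_s\Big],\qquad
\E\varphi_m(s)\ge\frac1\epsilon\int_{s-\epsilon}^s\E\varphi_m .
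\]
Hence $\varphi_m(s)\to\varphi(s)$ in $L^1$ at every continuity point of $\varphi$. These countably many Stieltjes transforms determine the law. Since $J_t=sA_s-I$, the theorem follows. \qed

\section{The tangent linear model}\label{app:tan}
We prove Theorem~\ref{thm:tan}. Fix $x_t$, and let $h$ and $\tilde h$ be independent posterior samples of $Fz$. The bracket $\langle\cdot\rangle$ averages over $h$ only. Put
\[
\xi=\frac{x_t-\phi(h)}{\sqrt t},\qquad\bar y=\frac{\phi(h)-\langle\phi(h)\rangle}{\sqrt t},\qquad\Phi=\diag\phi'(h),
\]
and define $\tilde\xi$ and $\tilde\Phi$ from $\tilde h$ in the same way. Then $K:=J_t+I=\langle\bar y\bar y^\top\rangle=-\langle\xi\bar y^\top\rangle$.

Let $C=F\Sigma F^\top$, and write $h=C^{1/2}\zeta$ with $\zeta$ standard Gaussian under the prior. Integration by parts in $\zeta$ under the posterior gives
\[
\big\langle(h-C\Phi\xi/\sqrt t)\,\bar y^\top\big\rangle=C\langle\Phi\rangle/\sqrt t .
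\]
Define
\[
\Gamma=\tilde\Phi C\tilde\Phi/t,\qquad E=\tilde\Phi^{-1}\Phi-I,\qquad\varrho=\big(\phi(h)-\phi(\tilde h)-\tilde\Phi(h-\tilde h)\big)/\sqrt t .
\]
Multiply the identity on the left by $\tilde\Phi/\sqrt t$, and use $\langle\bar y\rangle=0$. This gives
\[
(I+\Gamma)K=\Gamma+\Gamma\langle E\rangle+\Gamma\langle E\xi\,\bar y^\top\rangle+\langle\varrho\,\bar y^\top\rangle .
\]
Both $(I+\Gamma)^{-1}$ and $(I+\Gamma)^{-1}\Gamma$ are contractions, so
\begin{equation}\label{eq:tan}
\|J_t+(I+\Gamma)^{-1}\|_1\le\langle\|E\|_1\rangle+\langle|E\xi|\,|\bar y|\rangle+\langle|\varrho|\,|\bar y|\rangle .
\end{equation}

Let $\epsilon=\|\phi''\|_\infty\sqrt t/c^2$. Since $\phi(h_i)-\phi(\tilde h_i)=\sqrt t\,(\tilde\xi_i-\xi_i)$, we have $|h_i-\tilde h_i|\le\sqrt t\,|\xi_i-\tilde\xi_i|/c$. Hence
\[
|E_{ii}|\le\epsilon\,|\xi_i-\tilde\xi_i|,\qquad|\varrho_i|\le\tfrac\epsilon2(\xi_i-\tilde\xi_i)^2 .
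\]
By the Nishimori identity, $\xi_i$ and $\tilde\xi_i$ are standard Gaussian, and they are conditionally i.i.d. So $\E(\xi_i-\tilde\xi_i)^2\le2$, $\E(\xi_i-\tilde\xi_i)^4\le48$ and $\E\xi_i^2(\xi_i-\tilde\xi_i)^2\le12$. Also $\E|\bar y|^2\le d$. By Cauchy--Schwarz, the expectation of \eqref{eq:tan} is at most $(\sqrt2+\sqrt{12}+\sqrt{12})\,\epsilon d<9\epsilon d$.

Finally, $(x_t,\tilde h)$ has the law of $(x_t,Fz)$. So $(J_t,-(I+\Gamma)^{-1})$ has the law of $(J_t,J_t^{\rm tan})$. \qed

\section{The normal bulk and the first-order transition}\label{app:jump}
Throughout this section $L=1$. By Lemma~\ref{lem:time} and Fatou's lemma, $\sum_l\liminf_m\Omega(s,2^{-l})<\infty$ for almost every $s$. For such $s$, estimate \eqref{eq:key} gives the following.
\begin{quote}
($\star$) For every $\epsilon>0$ there are arbitrarily small $\eta$ such that $\E\|A_s-\hat A_\eta\|_1\le\epsilon d$ along a subsequence of dimensions.
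\end{quote}
A subsequence is enough to identify $\mu_t$, by Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:bulk}}\label{app:bulk}
Set the layer-$0$ entries of $D$ to zero. By \eqref{eq:pert}, this changes $\hat A_\eta$ by a matrix of rank at most $m$. The neurons then decouple, and $\hat A_\eta$ becomes diagonal. We have
\[
\partial_\omega^2\Lambda=\frac{\Var(h)-V}{V^2},\qquad\partial_\omega\partial_b\Lambda=\frac{\Cov(h,\phi(h))}V,\qquad\partial_b^2\Lambda=\Var(\phi(h)).
\]
As $\eta\to0$, the $i$-th diagonal entry therefore tends to
\[
\partial_b^2\Lambda-\frac{V(\partial_\omega\partial_b\Lambda)^2}{1+V\partial_\omega^2\Lambda}=R(\omega_i,b_i).
\]
If $r_0=0$, then $\partial_\omega\Lambda(0,\cdot)\equiv0$, and this holds with no low-rank correction.

By ($\star$), the symmetric matrix $A_s-\diag(R(\omega_i,b_i))$ is within expected trace norm $O(\epsilon d)$ of a matrix of rank at most $m+\epsilon d$. The best such approximation is symmetric. Eigenvalue interlacing now gives the first claim as $\epsilon\to0$. For the second, the posterior of $h$ has a positive density, so $R=0$ forces $\phi$ to be affine. \qed

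\subsection{Proof of Theorem~\ref{thm:jump}}
Here $\kappa=1/\alpha>1$. Constants do not depend on $k$, $s$ or $V$. Put $U=k^2V$.

\emph{Step 1: the minimizer jumps.} We claim that
\[
j(V,s)=\tfrac12\log\big(1+s\min(U,1)\big)+O(1).
\]
The upper bound is the Gaussian channel capacity, since $\Var(\phi(h)\mid\omega)\le\min(U,1)$. For the lower bound, $j\ge0$ and $j\ge\mathsf h(\sin kh\mid\omega)+\frac12\log s-C$, where $\mathsf h$ is differential entropy. The sine is two-to-one on the circle, so
\[
\mathsf h(\sin kh\mid\omega)\ge\mathsf h(kh\bmod2\pi\mid\omega)+\E\log|\cos kh|-\log2\ge\tfrac12\log\min(U,1)-C .
\]
We used that the conditional density of $kh\bmod2\pi$ is at most $C/\sqrt{\min(U,1)}$, and that its unconditional density is bounded. This proves the claim.

Since $f_0(r)=\frac12\log(1+r\rho_0)+O(1)$, we have $f_0^\sharp(V)=\frac12\log(1/V)+O(1)$. Twice the objective in \eqref{eq:var} is therefore
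\[
\kappa\log\big(1+s\min(U,1)\big)+\log(k^2/U)+O(1).
\]
Compare the minimizer with the two candidates $V=\rho_0$ and $U=1/(1+s)$. Their values are $\kappa\log(1+s)+O(1)$ and $\log(k^2(1+s))+O(1)$. There are two cases.
\begin{enumerate}
\item[(A)] If the minimizer has $U\ge1$, then $V\ge c$ and $(1+s)^{\kappa-1}\le Ck^2$.
\item[(B)] If it has $U<1$, its value is at least $\log(k^2(1+s))-O(1)$, so $(1+s)^{\kappa-1}\ge ck^2$. The second comparison then gives $\kappa\log(1+sU)-\log(sU)\le C$, so $sU\asymp1$.
\end{enumerate}
The minimizer is nonincreasing in $s$. Hence there is $s_c\asymp k^{2/(\kappa-1)}$ such that (A) holds for $s<s_c$ and (B) holds for $s>s_c$. Set $t_c=1/s_c$.

\emph{Step 2: the spectrum in case (A).} Let $c_l(b)$ be the Fourier coefficients of $\vartheta\mapsto e^{b\sin\vartheta-\frac s2\sin^2\vartheta}$. Then
\[
e^{\Lambda(\omega,b)}=c_0(b)\Big(1+\sum_{l\ne0}\frac{c_l(b)}{c_0(b)}\,e^{\ii lk\omega-l^2U/2}\Big).
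\]
The ratio $c_l/c_0$ is a posterior mean of $e^{-\ii l\vartheta}$. It is bounded by an absolute constant, and so are its first two derivatives in $b$. Thus $\Lambda-\log c_0$ and its derivatives up to order two are uniformly at most $\epsilon_k=Ck^2e^{-ck^2}$. It follows that $r_0\le\kappa\epsilon_k^2$. It also follows that the law of $b$ is within $C\epsilon_k$, in total variation, of its law for the data $\sin\Theta$.

Let $v_i=(\log c_0)''(b_i)\in[0,1]$, the posterior variance for those data. Let $\tilde D$ be $D$ with each block of layer $1$ replaced by $\diag(0,v_i)$. The matrix $I-(M+\ii\eta)\tilde D$ is block triangular, and its diagonal blocks are close to the identity. Its inverse is therefore bounded. Since $\|D-\tilde D\|\le C\epsilon_k$, we get
\[
\|\hat A_\eta-\diag(v_i)\|\le C(\epsilon_k+\eta).
\]
Now $s\epsilon_k\le s_c\epsilon_k\to0$ as $k\to\infty$. So ($\star$) gives $d_{\rm BL}(\mu_t,\mu_t^{\rm iid})\le\varepsilon$ for large $k$.

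\emph{Step 3: the spectrum in case (B).} In this step $o_k(1)$ tends to zero as $k\to\infty$, uniformly in $s>s_c$. We have $V=\int\gamma(1+r_0\gamma)^{-1}\nu(d\gamma)\le k^{-2}$. So $r_0\to\infty$ and $r_0V=1+o_k(1)$. Taylor's formula gives
\[
\sqrt s\,(\phi(h)-\phi(\omega))=\sigma w+O(\sqrt s\,U\,w^2),\qquad\sigma=\sqrt{sU}\cos k\omega ,
\]
where $\sigma$ is bounded and $\sqrt s\,U=o_k(1)$. In particular $s\,\E R=o_k(1)$. By dominated convergence, the posterior moments of $w$ approach those in the linear channel $\sigma w+\xi$. Thus $Vq=\E\langle w\rangle^2$ and $s\,\E\Var(\phi(h)\mid\omega,b)$ both equal $\E[\sigma^2/(1+\sigma^2)]+o_k(1)$. Since $\kappa Vq=r_0V$, at every regular $s>s_c$ we obtain
\begin{equation}\label{eq:trace}
\lim_{m\to\infty}\tfrac sd\,\E\tr A_s=2sf_1'(s)=\alpha+o_k(1).
\end{equation}

Fix a small $\epsilon$, take $k$ large, and work along the subsequence in ($\star$). Put $K=sA_s$, and let $\Pi$ project onto its top $\lfloor(\alpha+3\epsilon)d\rfloor$ eigenvectors. By Supp.~\ref{app:bulk} and $s\,\E R=o_k(1)$,
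\[
\E\tr(I-\Pi)K\le C\epsilon d .
\]
Choose a regular $s_1\in[(1+\epsilon)s,(1+2\epsilon)s]$, and define
\[
\bar K=\frac s{s_1-s}\int_s^{s_1}\E[A_{s'}\mid\mathcal F_s]\,ds' .
\]
By \eqref{eq:sl} and \eqref{eq:trace}, $\bar K\preceq K$ and $\E\tr(K-\bar K)\le C\epsilon d$. By Jensen's inequality and the same two relations,
\[
\E\|\bar K\|_F^2\le\frac{s^2}{s_1-s}\,\E\tr(A_s-A_{s_1})\le(\alpha+\epsilon)d .
\]
The two trace bounds and \eqref{eq:trace} also give $\E\tr\Pi\bar K\ge(\alpha-C\epsilon)d$. Expanding the square yields $\E\|\bar K-\Pi\|_F^2\le C\epsilon d$. Hence $\E\|K-\Pi\|_1\le C\sqrt\epsilon\,d$.

Since $J_t=K-I$, the law $\mu_t$ is within $C\sqrt\epsilon$ of $\alpha\delta_0+(1-\alpha)\delta_{-1}$. Choosing $\epsilon$ small completes the proof. \qed

\end{document}
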